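# The Stability Thresholds of Redundancy-$d$ with FIFO Service Can Come in Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Redundancy-$d$ (R($d$)), each job is copied to $d$ out of $K$ FIFO servers, picked at random, and all copies are removed once one of them is done. The system is stable below a threshold arrival rate $\lambda^*(K,d)$, for which no general formula is known. The known closed form lower bounds use only the expected minima of the service times.

We ask which relations must hold among the numbers $\lambda^*(K,d)$ produced by one distribution, when the copies have i.i.d. service times. We prove that for every $N$, and for short enough time slots, the thresholds with $2\le d\le K\le N$ can take any values close enough to those of the exponential distribution, with the first $N$ moments held fixed. Hence the replication degrees can be ranked in any order, chosen separately for each $K\le N$. Moreover, finitely many expected minima and moments determine no threshold with $1<d<K$.

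The proof rests on an explicit formula for $\lambda^*(K,d)$ whose error, for fixed $K$, is quadratic in the uniform distance of the hazard rate from a constant. We also show that at sufficiently sparse values of $d$, the threshold can rise and fall by arbitrarily large prescribed factors.

**Index terms:** Redundancy routing, stability region, hazard rate, saturated system, coupon collector.

## I. Introduction

Replication with cancellation lets a job use the best of several queues and service times, at the price of discarded work. Whether a system gains or loses capacity in this way depends on the service time distribution. See [5] for a survey.

We study the scheme R($d$) with $K$ FIFO servers. A job sends one *task* to each of $d$ uniformly chosen servers and leaves when its first task is complete. Throughout, the service times $B_1,B_2,\dots$ of the tasks are i.i.d. copies of a random variable $B$. We write
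$$m_j=\mathbb E[B_1\wedge\dots\wedge B_j]$$
for the *expected minima*, and $\lambda^*(K,d)$ for the right endpoint of the stability region. This threshold is known in two cases.

(i) If $B$ is exponential with rate $\mu$, then $\lambda^*(K,d)=K\mu$ for every $d$ [2].

(ii) For any distribution, $\lambda^*(K,1)=K/m_1$ and $\lambda^*(K,K)=1/m_K$.

For the remaining cases, Raaijmakers, Borst and Boxma [3] proved $\lambda^*\ge1/m_d$, and Mendelson [1] proved
$$\lambda^*\ge\lambda_{lb}=K\Bigg/\sum_{i=0}^d\frac{\binom{K-d}{d-i}\binom di}{\binom Kd}\Big(i\,m_d+\sum_{j=1}^{d-i}m_j\Big).$$
Implicit characterizations are given by Anton et al. [4] for identical exponential copies and by Stolyar [6] in general. Comparisons between degrees are available under aging assumptions. No replication is best for new-better-than-used distributions, and full replication is at least as good as no replication for new-worse-than-used ones [7], [8].

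If the servers are instead split into disjoint pools of size $d$, the threshold is $K/(dm_d)$ [9], [10]. Poloczek and Ciucu [9] show that an intermediate $d$ can be best in that model. There, all tasks of a job start together. In R($d$) they start at different times, which depend on the state.

Two features of [1] prompt our question. Its simulated thresholds rise and then fall as $d$ grows. Also, its comparison of bounds specifies only the numbers $m_j$, since the bounds need nothing else. Must the threshold have a single peak, and do the $m_j$ at least locate the best $d$? By (ii), the expected minima are the reciprocals of the diagonal of the triangular table $(\lambda^*(K,d))_{d\le K}$. Both questions are therefore part of one: *which relations hold among the entries of this table?*

We show that near the exponential distribution there are none, apart from the proportionality of the column $d=1$. Informally, fix $N$ and any numbers $c_{K,d}$ close enough to $1$. Then there is a distribution whose first $N$ moments are those of the exponential distribution with rate $\mu$, and for which
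$$\lambda^*(K,d)=c_{K,d}\,K\mu\qquad\text{for all }2\le d\le K\le N.$$

For example, there are two distributions with the same $m_1,\dots,m_{10}$ and the same first ten moments, such that with ten servers $d=7$ is the unique best degree for one and the unique worst for the other. Neither lower bound, nor the formula for disjoint pools, can tell them apart. The form of the statement is modelled on the theorem of Alavi, Malde, Schwenk and Erdős [11], that the numbers of independent sets of each size in a graph can come in any order.

We make three further contributions. The first is the stationary law of the workload differences in the saturated exponential system. The second is an explicit first order formula for $\lambda^*(K,d)$ around the exponential distribution. We know of no earlier formula of this kind for $1<d<K$. The third concerns large oscillations: along a sufficiently sparse sequence of degrees, the thresholds can be prescribed within any fixed ratio.

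Section II sets up the model. Section III states, discusses and proves the results. Section IV works out a numerical example.

We write $[K]=\{1,\dots,K\}$, $[x]^+=x\vee0$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the supremum norm.

## II. Redundancy routing model

**Arrival and routing.** We use the slotted model of [1]. In each slot a job arrives with probability $\lambda\in(0,1)$. Its tasks go to a uniformly chosen set $G\subseteq[K]$ of size $d$, where $1\le d\le K$. A busy server performs one unit of work per slot.

**Service time distribution.** We assume $B>0$ and $\mathbb E[B^2]<\infty$. Arrivals, routing choices and service times are all independent. In the slotted queue, $B$ is integer valued.

**Workload.** For a job that finds the workload vector $x\in\mathbb R^K$, let
$$F(x)=\min_{j\in G}(x_j+B_j),\qquad A_i(x)=1_{\{i\in G\}}[F(x)-x_i]^+,\qquad Tx=x+A(x).$$
Thus $A_i$ is the time that server $i$ spends on the job. For $i\in G$,
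$$A_i=B_i\wedge\Big[\min_{j\in G\setminus\{i\}}(x_j+B_j)-x_i\Big]^+.\tag{1}$$
The map $T$ is monotone, and $T(x+c\mathbf 1)=Tx+c\mathbf 1$.

By [1], the workloads satisfy $W(t)=[TW(t-1)-\mathbf 1]^+$ in a slot with an arrival, and $W(t)=[W(t-1)-\mathbf 1]^+$ otherwise. Started from $0$, this is an irreducible aperiodic Markov chain. We call it *stable* if it is positive recurrent.

**The saturated system.** Let $X(0)=0$ and $X(n)=T_nX(n-1)$, where the $T_n$ are independent copies of $T$. This makes sense for real valued $B$ as well. The two properties of $T$ make $\|X(n)\|$ subadditive. By Kingman's theorem, $\|X(n)\|/n$ converges almost surely and in mean to a constant $\gamma=\gamma(B)$. We set
$$\lambda^*(K,d)=1/\gamma.$$
The next statement is an instance of the saturation rule of Baccelli and Foss [13]; see also [4], [6].

**Proposition II.1.** *Let $B$ be integer valued. The system is stable if $\lambda\gamma<1$ and is not stable if $\lambda\gamma>1$.*

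*Proof.* Let $J_t$ be the number of arrivals in $t$ slots. Since $W(t)\ge X(J_t)-t\mathbf 1$, we have $\|W(t)\|\to\infty$ almost surely when $\lambda\gamma>1$.

If $\lambda\gamma<1$, choose $n$ with $\mathbb E\|X(J_n)\|<n$. Start from a state $x$ with $\|x\|\ge n$, and compare with the process started from $\|x\|\mathbf 1$. In the latter no server idles for $n$ slots. Hence $\|W(n)\|\le\|x\|-n+\|X(J_n)\|$, and Foster's criterion applies to the $n$-step chain. ∎

Denote by $\bar x$ the average of the coordinates of $x$, and let
$$\sigma(x)=\max_ix_i-\min_ix_i,\qquad V(x)=\sum_i(x_i-\bar x)^2,\qquad w(x)=\mathbb E\sum_iA_i(x).$$
Note that $\sigma^2/2\le V\le K\sigma^2$. The next proof uses the observation, made in [1] and [6], that less loaded servers receive more work on average.

**Proposition II.2.** *Let $c_0=2d(d-1)K^{-3}\,\mathbb E[1\wedge B_1\wedge\dots\wedge B_d]$. Then*
$$\mathbb E[V(Tx)]-V(x)\le-c_0(\sigma(x)-1)+d\,\mathbb E[B^2].\tag{2}$$
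*Consequently $\mathbb E[\sigma(X(n))]=O(\sqrt n)$, and*
$$K\gamma=\lim_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[w(X(t))].\tag{3}$$
*If $d\ge2$, then for every $n$,*
$$\frac1n\sum_{t<n}\mathbb E[\sigma(X(t))]\le1+\frac{d\,\mathbb E[B^2]}{c_0}.\tag{4}$$

*Proof.* Let $f_i=\mathbb E[A_i(x)]$. We have $V(Tx)\le\sum_i(x_i+A_i-\bar x)^2$ and $A_i\le B_i1_{\{i\in G\}}$. So the left side of (2) is at most
$$\frac2K\sum_{i<j}(x_i-x_j)(f_i-f_j)+d\,\mathbb E[B^2].$$
Suppose $x_i\le x_j$. If both servers are in $G$, then $A_i\ge A_j$. Match each set containing only $i$ with the set obtained by replacing $i$ with $j$. By (1), the first contributes at least as much to $f_i$ as the second does to $f_j$. Thus every term of the sum is nonpositive.

If $i$ is least loaded, $j$ is most loaded and both are in $G$, then $A_i-A_j\ge\sigma(x)\wedge\min_{k\in G}B_k$. Both are in $G$ with probability at least $d(d-1)/K^2$. Keeping this one term gives (2).

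Summing (2) along the chain gives (4) and $\mathbb E[V(X(n))]=O(n)$. The largest and the average coordinate of $X(n)$ therefore grow at the same rate, which is (3). ∎

Since $w\ge m_d$, equation (3) shows that $\gamma>0$.

**Time scaling.** For $c>0$, and for any coupling of two service times $B$ and $B'$,
$$\gamma(cB)=c\,\gamma(B),\qquad|\gamma(B)-\gamma(B')|\le d\,\mathbb E|B-B'|.\tag{5}$$
The inequality holds because one job increases the distance between two coupled saturated systems by at most $\max_{j\in G}|B_j-B_j'|$. So for real valued $B$, the number $\lambda^*$ is the limiting threshold per unit of time as the slots become short.

**Hazard rates.** We say that $B$ has hazard rate $h$ if $\mathbb P(B>a)=e^{-H(a)}$, where $H(a)=\int_0^ah$. In this case (1) shows that, given $G$, task $i$ finishes first with a service time in $da$ with probability $h(a)\,\mathbb P(A_i>a\mid G)\,da$. Exactly one task finishes first. Hence, with $q_x(a)=\sum_i\mathbb P(A_i(x)>a)$,
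$$\mathbb E\Big[\sum_iH(A_i)\,\Big|\,G\Big]=1,\qquad\int_0^\infty h\,q_x=1,\qquad\int_0^\infty q_x=w(x).\tag{6}$$
In particular, $h_-\le h\le h_+$ implies $h_-\le\lambda^*(K,d)/K\le h_+$.

## III. Main results

### A. Statements

Given $K$ and $d$, define
$$\ell=K\Big/\binom Kd,\qquad r_n=n-\ell\binom nd\quad(0\le n\le K).$$
If $d\ge2$, then $r_n>0$ for $0<n<K$. If $d=1$, then all the $r_n$ vanish. Let $(Y_a)_{a\ge0}$ be the pure death process that moves from $n$ to $n-1$ at rate $r_n$. Define
$$\Gamma_{K,d}(a)=\frac{e^{-a}}{\binom Kd}\sum_{n=0}^{K-1}\mathbb E\left[\binom{Y_a}{d-1}\,\middle|\,Y_0=n\right],\qquad\kappa_{K,d}=-\Gamma_{K,d}'.\tag{7}$$
The function $\Gamma_{K,d}$ decreases from $1$ to $0$, so $\kappa_{K,d}$ is a probability density. It is a finite sum of polynomials times decaying exponentials.

**Theorem III.1.** *For every $K$ there is a constant $C_K$ with the following property. If $B$ has hazard rate $h$ and $\|h-1\|\le1/2$, then for $1\le d\le K$,*
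$$\Big|\lambda^*(K,d)-K\int_0^\infty h(a)\,\kappa_{K,d}(a)\,da\Big|\le C_K\|h-1\|^2.$$

The following is our main result.

**Theorem III.2.** *For every $N\ge2$ there are $\eta>0$ and $\mu_0>0$ with the following property. Let $0<\mu<\mu_0$, and let $|c_{K,d}-1|\le\eta$ for $2\le d\le K\le N$. Then there is a service time $B$, taking finitely many positive integer values, such that*
$$\mathbb E[B^k]=k!/\mu^k\quad(1\le k\le N),\qquad\lambda^*(K,d)=c_{K,d}\,K\mu\quad(2\le d\le K\le N).$$

**Corollary III.3.** *Fix $N\ge2$. For each $K\le N$, choose a ranking of the degrees $1,\dots,K$, with ties allowed.*

*(a) There is a finitely supported distribution on the positive integers for which, for every $K\le N$, the thresholds $\lambda^*(K,1),\dots,\lambda^*(K,K)$ are ranked as chosen.*

*(b) Suppose that the degrees $1$ and $K$ are tied in each ranking. Then, for all $\mu<\mu_0$, the distribution can also be chosen with $m_j=1/(j\mu)$ and $\mathbb E[B^j]=j!/\mu^j$ for all $j\le N$.*

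The last result allows large differences between thresholds, at fewer degrees.

**Theorem III.4.** *For every $R>1$ there is an $L$, depending only on $R$, with the following property. Let $L\le d_1<\dots<d_n\le K$ satisfy $d_{i+1}\ge Ld_i$, and let $c_1,\dots,c_n\in[1/R,R]$. Then for all small enough $\mu>0$ there is a finitely supported distribution on the positive integers with $\lambda^*(K,d_i)=c_iK\mu$ for every $i$.*

### B. Intuition and discussion

**Intuition for Theorem III.1.** A server whose task has been in service for time $a$ completes it at rate $h(a)$. The throughput of the saturated system is thus $K$ times the average of $h$ over the age of a task in service. The age distribution itself depends on $h$. When $h$ is nearly constant, however, a small error in this distribution has only a second order effect on the average. We may therefore use the age density of the exponential system, which is $\kappa_{K,d}$.

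**Intuition for Theorem III.2.** Each pair $(K,d)$ averages the hazard rate against its own density. These densities are linearly independent, so one average can be changed while the others stay fixed. The expected minima correspond to the densities $je^{-ja}$, which do not span the others.

**Why the restrictions are needed.** The number $\eta$ must tend to zero as $N$ grows. Indeed, $m_N\le m_{N-1}$ forces $Nc_{N,N}\ge(N-1)c_{N-1,N-1}$, so $\eta\le1/(2N-1)$ for $N\ge3$. We do not compute $\eta$ or $C_K$.

Corollary III.3(a) also fails if all $K$ are prescribed at once. The function
$$z\mapsto\int_0^\infty\mathbb P(B>a)^z\,da-m_1/z$$
is bounded and analytic on $\operatorname{Re}z>1$. If the strictly better of $d=1$ and $d=K$ alternated with $K$, this function would have a zero in every interval $(K,K+1)$, $K\ge2$. By the Blaschke condition it would then vanish identically, a contradiction.

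**The special cases $d=1$, $d=K$ and $d=K-1$.** We always have $r_{d-1}=r_{K-1}=d-1$. So (7) gives
$$\Gamma_{K,1}(a)=e^{-a},\qquad\Gamma_{d,d}(a)=e^{-da},\qquad\Gamma_{d+1,d}(a)=\Big(1+\frac{d-1}{d+1}\,a\Big)e^{-da}.\tag{8}$$

**Example calculation.** For $K=4$ and $d=2$ we have $(r_1,r_2,r_3)=(1,\frac43,1)$. The means of $Y_a$ from the states $1$, $2$ and $3$ are
$$e^{-a},\qquad4e^{-a}-2e^{-4a/3},\qquad(4a-3)e^{-a}+6e^{-4a/3}.$$
Hence
$$\kappa_{4,2}(a)=\tfrac{14}9e^{-7a/3}+\tfrac43ae^{-2a}.\tag{9}$$

The proofs of the theorems use four propositions. In the first two, $d\ge2$ and $B$ is exponential with mean $1$.

The *lag vector* of $x$ has coordinates $\max_jx_j-x_i$. The lag vectors of $X(n)$ form a Markov chain, whose kernel we denote by $P$. We regard translation invariant functions of $x$, such as $\sigma$, $V$, $w$ and $q_x$, as functions of the lag vector.

Consider the following coupon collector. Each $d$-subset of $[K]$ is drawn at the times of its own Poisson process of rate $\ell$ on $(0,\infty)$, so the total rate is $K$. Let $\omega$ be the resulting point process of pairs $(s,G)$. Let $\tau_i$ and $\tau_i'$ be the first and second times at which a set containing $i$ is drawn. Put
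$$\tau_0=\min_i\tau_i,\qquad D_i=\tau_i-\tau_0,\qquad Z=\mathbb E\big[e^{\sum_iD_i}\big].$$

While $n$ coupons are held, $0<n<K$, the sum $\sum_iD_i$ accumulates at rate $K-n$. The wait for a new coupon is exponential with rate $K-n+r_n>K-n$. Hence $Z<\infty$, and we can define the probability measure
$$\pi(\cdot)=Z^{-1}\,\mathbb E\big[e^{\sum_iD_i};\,D\in\cdot\,\big].$$

**Proposition III.5 (Stationary lags).** *The measure $\pi$ is invariant for $P$. If a job finds lags with law $\pi$, then the service time $A^*$ of its completed task satisfies*
$$\mathbb P_\pi(A^*>a)=Z^{-1}\,\mathbb E\big[e^{\sum_iD_i};\,\tau_K'-\tau_K>a\big].\tag{10}$$

*Proof.* Let $\psi\ge0$ be measurable, and set
$$\phi_i(\omega)=e^{\sum_{j\in[K]}\tau_j}\,1_{\{\tau_0<1\}}\,\psi(D,\tau_i'-\tau_i).$$
Exactly one point of $\omega$ is the first to contain $i$. The Mecke equation [14, Theorem 4.1] therefore gives
$$\sum_i\mathbb E[\phi_i(\omega)]=\ell\sum_G\sum_{i\in G}\mathbb E\int_0^{\tau_i}\phi_i(\omega+\delta_{(s,G)})\,ds.\tag{11}$$
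The time $\tau_0$ is exponential with rate $K$, and is independent of the configuration seen from $\tau_0$. So the left side of (11) equals
$$K\sum_i\mathbb E\big[e^{\sum_jD_j}\,\psi(D,\tau_i'-\tau_i)\big].$$

On the right side, adding $(s,G)$ replaces $\tau_j$ by $\tau_j\wedge s$ for $j\in G$. This multiplies $e^{\sum_j\tau_j}$ by
$$\exp\Big(-\sum_{j\in G}[\tau_j-s]^+\Big).$$
Now let a job with server set $G$ find the state $x=-(\tau_1,\dots,\tau_K)$. For $i\in G$ and $s<\tau_i$, the last display is exactly the density of the event that task $i$ finishes first and $F(x)=-s$. On this event, $-Tx$ is the vector of first collection times of $\omega+\delta_{(s,G)}$. Also, $A^*=\tau_i-s$ is the gap between the first two draws of $i$ in that configuration.

Let $D^+$ be the lag vector of $Tx$, and let $\Delta=\max_j(Tx)_j-\max_jx_j\ge0$. The first point of the new configuration is at time $\tau_0\wedge s=\tau_0-\Delta$. So the right side of (11) equals
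$$K\,\mathbb E\big[e^{K\tau_0}e^{\sum_jD_j}\,1_{\{0<\tau_0-\Delta<1\}}\,\psi(D^+,A^*)\big].$$
The triple $(\Delta,D^+,A^*)$ is a function of $D$ and the job. Integrating out $\tau_0$ gives $K^2Z\,\mathbb E_\pi[\psi(D^+,A^*)]$. Therefore
$$\mathbb E_\pi[\psi(D^+,A^*)]=\frac1{KZ}\sum_i\mathbb E\big[e^{\sum_jD_j}\,\psi(D,\tau_i'-\tau_i)\big].$$
Taking $\psi$ to depend on its first argument proves invariance. Taking it to depend on the second, and using the symmetry of the coupons, proves (10). ∎

The law $\pi$ is a counterpart, for workloads, of the known product form for the sequence of waiting jobs [2]. The rates $r_n$ appear in normalized form in [2] and [12]. The recursion over subsets in the next proof is related to that of Bonald, Comte and Mathieu [12].

**Proposition III.6 (Age density).** *We have $\mathbb P_\pi(A^*>a)=\Gamma_{K,d}(a)$. Equivalently, $\int q_x\,\pi(dx)=\kappa_{K,d}$ almost everywhere.*

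*Proof.* The two statements are equivalent because $q_x$ is the density of $A^*$ when $h=1$.

Let $S_t$ be the set of coupons held at time $t$, so that $\sum_iD_i=\int_{\tau_0}^\infty(K-|S_t|)\,dt$. For a function $\phi$ on the subsets of $[K]$, define
$$Q_t\phi(S)=\mathbb E\big[e^{\int_0^t(K-|S_s|)ds}\,\phi(S_t)\,\big|\,S_0=S\big].$$
This semigroup has generator $\mathcal L\phi(S)=\ell\sum_G\phi(S\cup G)-|S|\phi(S)$. Let $u_C(S)=1_{\{S\subseteq C\}}$. Since $\sum_{j\in C}u_{C\setminus\{j\}}(S)=(|C|-|S|)\,u_C(S)$, we have
$$\mathcal Lu_C=-r_{|C|}u_C+\sum_{j\in C}u_{C\setminus\{j\}}.\tag{12}$$
Put $\Pi_n=r_1\cdots r_n$, with $\Pi_0=1$, and
$$v_n=(K-n)!\,\Pi_{n-1}/\Pi_{K-1}\qquad(1\le n\le K).$$
Then $v_K=1$ and $r_nv_n=(K-n)v_{n+1}$. We evaluate (10) by splitting time at $\tau_K$ and $\tau_K+a$.

*After $\tau_K+a$.* For $S\ne\emptyset$, let
$$f(S)=\mathbb E\big[e^{\int_0^\infty(K-|S_t|)dt}\,\big|\,S_0=S\big].$$
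This is finite by the argument given for $Z$. Conditioning on the first new coupon gives $\mathcal Lf(S)=0$ for $\emptyset\ne S\ne[K]$, and $f([K])=1$. This triangular system has a unique solution, since $r_{|S|}>0$. By (12) and $r_K=0$, the solution is $f=\sum_{C\ne\emptyset}v_{|C|}u_C$.

*Between $\tau_K$ and $\tau_K+a$.* In this interval no set containing $K$ may be drawn. Remove coupon $K$ from the collection at time $\tau_K$, and require it to be still missing at time $\tau_K+a$. Its absence multiplies the exponential weight by $e^a$. So the expected weight from time $\tau_K$ on, given the past, is $e^{-a}Q_a\tilde f(S_{\tau_K}\setminus\{K\})$, where
$$\tilde f(S)=1_{\{K\notin S\}}f(S\cup\{K\})=\sum_{n=0}^{K-1}U_n(S),\qquad U_n=v_{n+1}\sum_{C\subseteq[K-1],\,|C|=n}u_C.$$
Each $(n-1)$-subset of $[K-1]$ lies in $K-n$ subsets of size $n$. Hence (12) gives $\mathcal LU_n=r_n(U_{n-1}-U_n)$ for $n\ge1$, and $\mathcal LU_0=0$. These are the backward equations of $Y$, and so
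$$Q_aU_n=\sum_m\mathbb P(Y_a=m\mid Y_0=n)\,U_m.$$

*Before $\tau_K$.* Define the linear functional
$$\alpha(\phi)=\mathbb E\big[e^{\int_{\tau_0}^{\tau_K}(K-|S_t|)dt}\,\phi(S_{\tau_K}\setminus\{K\})\big].$$
Let $C\subseteq[K-1]$ have size $m$. Sets that contain $K$ and lie in $C\cup\{K\}$ are drawn at rate $\ell\binom m{d-1}$. Separating the cases $\tau_K=\tau_0$ and $\tau_K>\tau_0$,
$$\alpha(u_C)=\frac\ell K\binom m{d-1}\Big(1+\ell\sum_G\int_0^\infty Q_tu_C(G)\,dt\Big).$$
Since $\mathcal L\phi(\emptyset)=\ell\sum_G\phi(G)$, the last factor is the limit of $y_m(t)=Q_tu_C(\emptyset)$ as $t\to\infty$. By (12), $y_0=1$ and $y_m'=-r_my_m+my_{m-1}$. So this limit is $m!/\Pi_m$, and
$$\alpha(U_m)=v_{m+1}\binom{K-1}m\frac\ell K\binom m{d-1}\frac{m!}{\Pi_m}=\frac{(K-1)!}{\Pi_{K-1}}\cdot\frac{\binom m{d-1}}{\binom Kd}.$$

Combining the three parts with the strong Markov property,
$$Z\,\mathbb P_\pi(A^*>a)=e^{-a}\alpha(Q_a\tilde f)=\frac{(K-1)!}{\Pi_{K-1}}\,\Gamma_{K,d}(a).$$
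Setting $a=0$ shows that $Z=(K-1)!/\Pi_{K-1}$. ∎

To control the moments of $B$, we also use the functions $\kappa_k(a)=e^{-a}\sum_{j<k}a^j/j!$ for $k\ge1$.

**Proposition III.7 (Independence).** *The functions $\kappa_{K,d}$, $2\le d\le K$, together with the functions $\kappa_k$, $k\ge1$, are linearly independent.*

*Proof.* By (7), the Laplace transform of $\binom Kde^a\Gamma_{K,d}(a)$ is the rational function
$$M_{K,d}(z)=\sum_{d-1\le m\le n\le K-1}\binom m{d-1}\frac1{z+r_m}\prod_{k=m+1}^n\frac{r_k}{z+r_k}.\tag{13}$$
Call $(K,d)$ *interior* if $2\le d\le K-2$. For an interior pair, put
$$\xi=r_d=d-d\Big/\binom{K-1}{d-1}\in(d-1,d).$$
The number $\xi$ is not an integer, and it determines first $d$ and then $K$. We show that $-\xi$ is the largest noninteger pole of $M_{K,d}$.

*Step 1: the other rates.* The sequence $r_n$ is strictly concave for $n\ge d-1$, and
$$r_{K-2}=(d-1)\Big(2-\frac d{K-1}\Big).$$
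If $d=2$, this equals $\xi$. Suppose $d\ge3$ and $K\ge d+3$. The inequality $r_{K-2}\ge d$ is equivalent to $(d-2)(K-1)\ge d(d-1)$. It holds except at $(K,d)=(6,3)$, where $r_4=2.8>2.7=\xi$.

By concavity, $r_k>\xi$ for $d<k\le K-2$, except that $r_{K-2}=\xi$ when $d=2$. The remaining rates $r_{d-1}$ and $r_{K-1}$ equal the integer $d-1$. So no noninteger pole exceeds $-\xi$.

*Step 2: the pole at $-\xi$ does not cancel.* The terms of (13) with $m\le d\le n$ add up to
$$\frac1{z+\xi}\Big(d+\frac\xi{z+d-1}\Big)\Sigma_d(z),\tag{14}$$
where
$$\Sigma_{K-1}=1,\qquad\Sigma_{k-1}(z)=1+\frac{r_k}{z+r_k}\Sigma_k(z).$$
At $z=-\xi$, the middle factor of (14) equals $-(d-1)\ell/(1-\ell)\ne0$. Let $\beta=\xi/(d-1)\in(1,2)$. Then
$$\Sigma_{K-2}(-\xi)=1-\frac1{\beta-1}<0.\tag{15}$$

First suppose $d\ge3$ or $K=4$. By Step 1, the terms outside (14) are regular at $-\xi$. We claim that
$$\Sigma_{K-1-j}(-\xi)\le1-\frac j{\beta-1}\qquad(1\le j\le K-1-d).$$
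The case $j=1$ is (15). For $j\ge2$, Step 1 and concavity, with $r_K=0$, give $\xi<r_{K-j}\le j(d-1)$. Hence
$$\frac{r_{K-j}}{r_{K-j}-\xi}\ge\frac j{j-\beta}.$$
The induction hypothesis reads $\Sigma_{K-j}(-\xi)\le-(j-\beta)/(\beta-1)<0$. Substituting both bounds into the recursion proves the claim. Thus $\Sigma_d(-\xi)<0$, and $-\xi$ is a simple pole.

Now suppose $d=2$ and $K\ge5$. The terms outside (14) have at most a simple pole at $-\xi$. The function $\Sigma_2$ has a simple pole there, with residue
$$\xi\,\Sigma_{K-2}(-\xi)\prod_{k=3}^{K-3}\frac{r_k}{r_k-\xi},$$
which is nonzero by (15). So $-\xi$ is a double pole of $M_{K,2}$.

*Step 3: conclusion.* Take a finite linear relation among the functions in the statement. Integrate it from $a$ to $\infty$, multiply by $e^a$, and take Laplace transforms.

Suppose that some interior pair has a nonzero coefficient, and choose the one with the smallest $\xi$. By Step 1, no other interior pair in the relation contributes a pole at $-\xi$. All remaining terms have only integer poles. This contradicts Step 2.

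The integrated relation therefore involves only $\Gamma_{d,d}$ and $\Gamma_{d+1,d}$ for $d\ge2$, and the tails of the $\kappa_k$. The tail of $\kappa_k$ is $e^{-a}$ times a polynomial of degree exactly $k-1$. By (8), these functions are linearly independent. ∎

In the last proposition, $\Psi(B)$ is a finite vector, each of whose coordinates has the form $\lambda^*(K,d)/K$ or $k!/\mathbb E[B^k]$.

**Proposition III.8 (Exact values).** *Let $\eta>0$ and $\Theta=\{\theta:\|\theta-c\|\le2\eta\}$. For $\theta\in\Theta$, let $B_\theta$ have a hazard rate $h_\theta$ with values in $[h_-,h_+]\subset(0,\infty)$. Suppose that $\theta\mapsto h_\theta$ is continuous in the supremum norm, and that $\|\Psi(B_\theta)-\theta\|\le\eta$ on $\Theta$.*

*Then there is a $\mu_0>0$, depending only on $\eta$, $h_\pm$ and $\Psi$, such that for each $0<\mu<\mu_0$ some $B$ with finitely many positive integer values satisfies $\Psi(\mu B)=c$.*

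*Proof.* Write $B_\theta=H_\theta^{-1}(\zeta)$, with $\zeta$ exponential of mean $1$. Then $\zeta/h_+\le B_\theta\le\zeta/h_-$. Let $\tilde B_\theta=\lceil(B_\theta\wedge\mu^{-1})/\mu\rceil$. We have
$$|\mu\tilde B_\theta-B_\theta|\le\mu+[\zeta/h_--1/\mu]^+,$$
and the right side tends to $0$ in every $L^p$, $p<\infty$, as $\mu\to0$. Also $K\gamma(B_\theta)\ge1/h_+$ and $\mathbb E[B_\theta^k]\ge k!/h_+^k$. By (5), for small $\mu$ we get $\|\Psi(\mu\tilde B_\theta)-\Psi(B_\theta)\|\le\eta$ on $\Theta$.

For fixed $\mu$, the variables $\tilde B_\theta$ are uniformly bounded. They are almost surely continuous at each fixed $\theta$, because $B_\theta$ has no atoms. By (5) again, $\theta\mapsto\Psi(\mu\tilde B_\theta)$ is continuous. So
$$\theta\mapsto c+\theta-\Psi(\mu\tilde B_\theta)$$
maps $\Theta$ continuously into itself. By Brouwer's theorem it has a fixed point $\theta$, and we take $B=\tilde B_\theta$. ∎

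### C. Proofs of main results

**Proof of Theorem III.1.** Write $g=h-1$ and $\varepsilon=\|g\|$. Since $|H(a)-a|\le\varepsilon a$,
$$e^{-H(a)}=e^{-a}\Big(1-\int_0^ag\Big)+O(\varepsilon^2a^2e^{-a/2}).$$
Integrating against $a^{k-1}/(k-1)!$ and taking reciprocals gives, for each fixed $k$,
$$\frac{k!}{\mathbb E[B^k]}=1+\int_0^\infty g\,\kappa_k+O(\varepsilon^2).\tag{16}$$
The case $k=1$ proves the theorem for $d=1$.

Assume now that $d\ge2$. All constants below depend only on $K$. A subscript $h$ refers to the system with hazard rate $h$. Symbols without it refer to the exponential system.

*Step 1: the Poisson equation.* We use the following result of Glynn and Meyn [15, Theorem 2.3]; see also [16, Theorem 17.4.2]. Suppose a kernel $P$ is $\varphi$-irreducible and satisfies $P\mathcal V\le\mathcal V-1+b1_{\mathcal C}$, where $\mathcal V\ge0$ is finite, $b$ is a constant and $\mathcal C$ is a small set. Then $P$ has a unique invariant probability measure $\pi$. Moreover, there is a constant $C$ such that every bounded measurable $u$ admits a $\hat u$ with
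$$\hat u-P\hat u=u-\pi(u),\qquad|\hat u|\le C\|u\|(1+\mathcal V).\tag{17}$$

We check the hypotheses for the exponential lag chain. By (2), there is an $s_0\ge1$ such that $PV\le V-c_0\sigma/2$ when $\sigma>s_0$. On this set, Jensen's inequality gives
$$P\sqrt V\le\sqrt V-\frac{c_0\sigma}{4\sqrt V}\le\sqrt V-\frac{c_0}{4\sqrt K}.$$
On $\mathcal C=\{\sigma\le s_0\}$ the function $P\sqrt V$ is bounded. So a multiple of $\sqrt V$ serves as $\mathcal V$.

To see that $\mathcal C$ is small, fix $d$-sets $G_1,\dots,G_p$ that cover $[K]$ and all contain server $1$. With positive probability the next $p$ jobs use these sets, their tasks at server $1$ have lengths $b_1,\dots,b_p\in(s_0,2s_0)$, and their other tasks are longer than $(2p+1)s_0$.

On this event, from any $x$ with $\sigma(x)\le s_0$, server $1$ completes all $p$ jobs. Job $k$ raises each server of $G_k$ to $x_1+b_1+\dots+b_k$. The final lag vector thus does not depend on $x$, so $\mathcal C$ is small. The drift condition shows that $\mathcal C$ is reached from every state, which gives irreducibility. The invariant measure is that of Proposition III.5.

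*Step 2: changing the distribution of one job.* The two service time densities satisfy
$$|h(a)e^{-H(a)}-e^{-a}|\le\varepsilon(1+a)e^{-a/2}.$$
Replace the $d$ densities one at a time. For any function $\phi$ of the job, this gives
$$|\phi|\le c\Big(1+\sum_{j\in G}B_j\Big)\quad\Longrightarrow\quad|\mathbb E_h\phi-\mathbb E\phi|\le Cc\,\varepsilon.\tag{18}$$
Let $u=w_h-1$. By (6),
$$u(x)=-\mathbb E_h\sum_i\int_0^{A_i(x)}g,$$
and so $\|u\|\le2\varepsilon$. Applying (18) with $c=\varepsilon$ gives $u(x)=-\int g\,q_x+O(\varepsilon^2)$, uniformly in $x$. By Proposition III.6,
$$\pi(u)=-\int_0^\infty g\,\kappa_{K,d}+O(\varepsilon^2).\tag{19}$$
The solution in (17) satisfies $|\hat u|\le C\varepsilon(1+\sigma)$. Since $\sigma(Tx)\le\sigma(x)+\sum_{j\in G}B_j$, a second use of (18) gives
$$|(P_h-P)\hat u|\le C\varepsilon^2(1+\sigma).\tag{20}$$

*Step 3: averaging.* We average the identity
$$u-\pi(u)=(\hat u-P_h\hat u)+(P_h-P)\hat u$$
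over the first $n$ steps of the saturated system with hazard rate $h$, and take expectations. By (3), the left side tends to $K\gamma_h-1-\pi(u)$.

The first term on the right telescopes. It tends to $0$ because $\mathbb E_h[\sigma(X(n))]=O(\sqrt n)$. The second term is $O(\varepsilon^2)$ by (20) and (4), since the bound in (4) is uniform over $1/2\le h\le3/2$. With (19), we obtain
$$K\gamma_h=1-\int_0^\infty g\,\kappa_{K,d}+O(\varepsilon^2).$$
As $K\gamma_h\ge2/3$, taking reciprocals completes the proof. ∎

**Proof of Theorem III.2.** Let $I$ consist of the pairs $(K,d)$ with $2\le d\le K\le N$ and the integers $1\le k\le N$. Let $\Psi$ have the corresponding coordinates $\lambda^*(K,d)/K$ and $k!/\mathbb E[B^k]$. Extend the given numbers to a vector $c\in\mathbb R^I$ by setting $c_k=1$.

By Proposition III.7, the Gram matrix of $(\kappa_i)_{i\in I}$ in $L^2(0,\infty)$ is invertible. So there are bounded functions $g_i$ in their span with $\int g_i\kappa_j=1_{\{i=j\}}$. For $\theta$ near $\mathbf 1$, let $B_\theta$ have hazard rate
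$$h_\theta=1+\sum_{i\in I}(\theta_i-1)g_i.$$
Theorem III.1 and (16) give
$$\|\Psi(B_\theta)-\theta\|\le C\|\theta-\mathbf 1\|^2$$
whenever $\|h_\theta-1\|\le1/2$, where $C$ depends only on $N$.

Choose $\eta$ so that $9C\eta\le1$, and so that $\|h_\theta-1\|\le1/2$ when $\|\theta-\mathbf 1\|\le3\eta$. Since $\|c-\mathbf 1\|\le\eta$, Proposition III.8 applies, with a $\mu_0$ that depends only on $N$. It gives $B$ with $\Psi(\mu B)=c$. By the scaling in (5), this is the assertion. Decreasing $\mu_0$ if necessary places all the thresholds in $(0,1)$. ∎

**Proof of Corollary III.3.** In Theorem III.2 we have $\lambda^*(K,1)=K\mu$. Put $c_{K,1}=1$, and choose the other entries of each row in $[1-\eta,1+\eta]$ in the required order. This proves (a). In (b), the ties give $c_{j,j}=1$, and hence $m_j=1/\lambda^*(j,j)=1/(j\mu)$. ∎

**Proof of Theorem III.4.** Let $B$ have a hazard rate with $0<h_-\le h\le h_+$. We first show that only ages of order $1/d$ matter, whatever the value of $K$.

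For an integer $t\ge1$, put $\bar q_t=t^{-1}\sum_{s<t}\mathbb E[q_{X(s)}]$ and $\bar w_t=\int\bar q_t$. By (3) and (6),
$$\bar q_t\le d,\qquad\int h\,\bar q_t=1,\qquad\frac1{h_+}\le\bar w_t\le\frac1{h_-},\qquad\bar w_t\to K\gamma.\tag{21}$$
We claim that for $b>0$ and $0<p<1$,
$$\int_b^\infty\bar q_t\le\frac1{h_-}\Big(p+\exp\big(-dp(1-e^{-h_-b})\big)\Big).\tag{22}$$

Let $j=\lceil pK\rceil$. Given a state $x$, let $y$ be its $j$-th smallest coordinate. We have $\int_b^\infty q_x=\mathbb E\sum_i[A_i-b]^+$, and
$$\sum_i[A_i-b]^+\le\sum_{i\in G}[(F\wedge y)-x_i]^++\sum_{i\in G}[F-b-(x_i\vee y)]^+.\tag{23}$$

For the first sum, let $\Phi(x')$ be the sum of the $j-1$ smallest coordinates of $x'$. Then
$$\Phi(x')\ge(j-1)y-\sum_i[y-x_i']^+,$$
with equality at $x'=x$. So the first sum in (23) is at most $\Phi(Tx)-\Phi(x)$. Along the saturated system these bounds add up to $\Phi(X(t))\le p\sum_iX_i(t)$. They thus contribute at most $p\bar w_t\le p/h_-$ to (22).

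For the second sum, let $J$ be the number of members of $G$ among the $j$ least loaded servers, with ties broken by index. For $v\ge y$,
$$\mathbb P(F>v+b\mid G)\le e^{-h_-bJ}\,\mathbb P(F>v\mid G).$$
Integrate over $v\ge x_i\vee y$ and sum over $i\in G$. By (6), the conditional mean of the second sum is at most
$$e^{-h_-bJ}\,\mathbb E\Big[\sum_iA_i\,\Big|\,G\Big]\le e^{-h_-bJ}/h_-.$$
Maclaurin's inequality for elementary symmetric means gives $\mathbb E[e^{-h_-bJ}]\le\big(1-p(1-e^{-h_-b})\big)^d$. This proves (22).

Now let $d\ge\Lambda>1$ and $I_d=[1/(\Lambda d),\Lambda/d]$. Use $\bar q_t\le d$ below $I_d$. Above $I_d$, use (22) with $p=\Lambda^{-1/2}$ and $b=\Lambda/d\le1$. The mass of $\bar q_t$ outside $I_d$ is then at most
$$\delta(\Lambda)=\frac1\Lambda+\frac1{h_-}\Big(\Lambda^{-1/2}+\exp\big(-\sqrt\Lambda\,(1-e^{-h_-})\big)\Big),$$
which tends to $0$ as $\Lambda\to\infty$. If $h$ equals a constant $\vartheta$ on $I_d$, then (21) gives $|1-\vartheta\bar w_t|\le h_+\delta(\Lambda)$. Hence
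$$|\lambda^*(K,d)/K-\vartheta|\le h_+^2\,\delta(\Lambda)\qquad\text{for every }K\ge d.\tag{24}$$

Finally, take $h_-=1/(2R)$, $h_+=2R$ and $\eta=1/(4R)$. Choose $\Lambda$ with $h_+^2\delta(\Lambda)\le\eta$, and put $L=2\Lambda^2$. The intervals $I_{d_1},\dots,I_{d_n}$ are then disjoint.

For $\|\theta-c\|\le2\eta$, let $h_\theta$ equal $\theta_i$ on $I_{d_i}$ and $1$ elsewhere. Its values lie in $[h_-,h_+]$. By (24), Proposition III.8 applies to $\Psi=(\lambda^*(K,d_i)/K)_{i\le n}$, and the theorem follows from the scaling in (5). ∎

## IV. Numerical illustration

Theorem III.1 allows an exact calculation in place of a simulation. Take the hazard rate $h=1+\varepsilon g$, where
$$g(a)=20e^{-3a}-30e^{-2a}+12e^{-a}-1.$$
The Laplace transform of $g$ is
$$\hat g(z)=\frac{(z-1)(z-2)(z-3)}{z(z+1)(z+2)(z+3)}.$$
It vanishes at $1$, $2$ and $3$, and
$$\hat g'(2)=-\tfrac1{120},\qquad\hat g'(3)=\tfrac1{180},\qquad\hat g(\tfrac73)=-\tfrac3{1820},\qquad\hat g(4)=\tfrac1{140}.$$
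Write $\lambda^*(K,d)/K=1+b_{K,d}\,\varepsilon+O(\varepsilon^2)$. Then (8) and (9) give the following coefficients $b_{K,d}$.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $K=2$ | $0$ | $0$ | | |
| $K=3$ | $0$ | $1/180$ | $0$ | |
| $K=4$ | $0$ | $1/117$ | $-1/120$ | $1/35$ |

The expected minima $m_1,m_2,m_3$ do not change to first order. For $K=3$ and $d=2$, the two known lower bounds therefore remain at $9/4+O(\varepsilon^2)$ and $2+O(\varepsilon^2)$. The threshold itself is $3+\varepsilon/60+O(\varepsilon^2)$. With three servers, two copies are the best choice for small $\varepsilon>0$ and the worst choice for small $\varepsilon<0$.

With four servers and small $\varepsilon>0$,
$$\lambda^*(4,3)<\lambda^*(4,1)<\lambda^*(4,2)<\lambda^*(4,4).$$
The second copy enlarges the stability region, the third makes it smaller than without replication, and the fourth makes it the largest. By (5), these strict inequalities persist in the slotted queue when the slots are short enough.

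## References

[1] G. Mendelson, "A lower bound on the stability region of redundancy-d with FIFO service discipline," *Operations Research Letters*, vol. 49, no. 1, pp. 113–120, 2021. arXiv:2004.14793.

[2] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, M. Velednitsky, and S. Zbarsky, "Redundancy-d: The power of d choices for redundancy," *Operations Research*, vol. 65, no. 4, pp. 1078–1094, 2017.

[3] Y. Raaijmakers, S. Borst, and O. Boxma, "Redundancy scheduling with scaled Bernoulli service requirements," *Queueing Systems*, vol. 93, 2019. arXiv:1811.06309.

[4] E. Anton, U. Ayesta, M. Jonckheere, and I. M. Verloop, "On the stability of redundancy models," *Operations Research*, vol. 69, 2021. arXiv:1903.04414.

[5] E. Anton, U. Ayesta, M. Jonckheere, and I. M. Verloop, "A survey of stability results for redundancy systems," arXiv:2103.10942, 2021.

[6] A. L. Stolyar, "Parallel server systems with cancel-on-completion redundancy," *Stochastic Systems*, vol. 12, 2022. arXiv:2105.14143.

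[7] G. Koole and R. Righter, "Resource allocation in grid computing," *Journal of Scheduling*, vol. 11, 2008.

[8] Y. Raaijmakers and S. Borst, "Achievable stability in redundancy systems," arXiv:2008.03478, 2020.

[9] F. Poloczek and F. Ciucu, "Contrasting effects of replication in parallel systems: From overload to underload and back," arXiv:1602.07978, 2016.

[10] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," *ACM Transactions on Modeling and Performance Evaluation of Computing Systems*, vol. 2, 2017.

[11] Y. Alavi, P. J. Malde, A. J. Schwenk, and P. Erdős, "The vertex independence sequence of a graph is not constrained," *Congressus Numerantium*, vol. 58, 1987.

[12] T. Bonald, C. Comte, and F. Mathieu, "Performance of balanced fairness in resource pools: A recursive approach," arXiv:1711.02880, 2017.

[13] F. Baccelli and S. Foss, "On the saturation rule for the stability of queues," *Journal of Applied Probability*, vol. 32, 1995.

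[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] P. W. Glynn and S. P. Meyn, "A Liapounov bound for solutions of the Poisson equation," *Annals of Probability*, vol. 24, 1996.

[16] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
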